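\documentclass[a4paper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\D{\mathcal{D}}
\def\eps{\varepsilon}
\def\d{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Radius of convergence and error bounds for the power series of balanced truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the power series of the balanced truncation of a linear system that depends analytically on $d$ parameters and is stable on a fixed complex neighbourhood of the parameter box. Classical perturbation theory gives a radius of convergence proportional to the gap between retained and discarded Hankel singular values, which is typically very small for an accurate reduced model. Let $n$ be the effective order at tolerance $\eps$, let $M$ bound the sum of the Hankel singular values on the neighbourhood, and put $K=\log(e+M/\eps)$. We draw the expansion point, and a truncation threshold in $[\eps,2\eps]$, at random. With any prescribed probability less than one, and away from the faces of the box, the series of an output normal realization then has radius at least of order $1/(d^2(1+n)K)$. No gap is assumed. Within half this radius, Taylor polynomials of logarithmic degree, with a small shift of the state matrix, are stable and satisfy the classical error bound up to an additional $\eps$. For one parameter, $O((1+n)K^2)$ such expansions cover the whole interval, and a multivariable example shows that both the radius and this number are optimal. For a prescribed order we obtain a similar radius, multiplied by the relative gap.
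\end{abstract}

\section{INTRODUCTION}

A reduced order model is most useful for control design when it is stable, comes with an error bound, and keeps the parameters of the plant in explicit form. Balanced truncation provides the first two properties \cite{Moore,PS,Enns,Glover}. Batlle and Roqueiro \cite{BR} and Wittmuess \textit{et al.} \cite{Wit} obtain the third by expanding the balancing procedure in powers of the parameters. The error of the resulting polynomial model is left as an open problem in \cite{BR}, where it is also noted that this model may be unstable.

Behind both issues lies the question of how far the series converge. They converge up to the nearest complex point where a retained singular value branches with a discarded one \cite{Kato,LCP}, and the standard lower bound for this distance is proportional to the gap $\sigma_r-\sigma_{r+1}$. In model reduction $\sigma_r$ is usually of the size of the tolerance $\eps$. The classical theory therefore validates the expansion only over a distance of order $\eps$, over which the plant itself changes by no more than the tolerance. The same gap limits the theory of methods that interpolate local bases \cite{AF,BGW}. Existing regularity results assume a gap, or give only measurability in its absence \cite{Franco,HN}. Relative perturbation theory \cite{Ipsen} avoids small absolute gaps, but it needs a structured, for instance multiplicative, perturbation.

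In this paper we show that analyticity alone is enough, at most points, to replace $\eps$ by the inverse of a logarithm. We assume that the system is holomorphic and stable on a complex neighbourhood of width $a$ of the parameter box, and we set $L=(1+n)K/a$, with $n$ and $K$ as in the abstract and in (\ref{constants}) below. For a random expansion point and a random threshold, the radius is at least of order $\delta/(d^2L)$ with probability $1-\delta$, with the usual correction near the faces of the box (Theorem \ref{thRadius}). For $d=1$, $O(LK)$ expansions, each used within half its radius, cover the whole interval (Theorem \ref{thCover}). On each piece the shifted Taylor polynomials are stable and obey an explicit $\mathcal{H}_\infty$ bound (Theorem \ref{thError}). For instance, if the Hankel singular values decay geometrically, the guaranteed radius improves from order $\eps$ to order $\log^{-2}(1/\eps)$. The number of states of the full model does not enter any of these estimates. To our knowledge, no bound of this kind was available for balanced truncation or for the truncated singular value decomposition (SVD).

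Several of our tools come from other fields. That an analytic function is rarely small is the theme of Cartan's lemma and its matrix versions \cite{Bourgain}. Avila, Jitomirskaya and Sadel \cite{AJS} used the subharmonicity of exterior powers, and averages over the real torus, to control invariant subspaces of analytic cocycles. The weak type estimate for resolvents in Lemma \ref{lemCut} goes back to de Branges \cite{dB} (see also \cite{AENSS}), and the second half of that lemma uses Widom's criterion for positive Hankel forms \cite{Widom}. The main new step is a bound, in trace norm, for the variation of the Cayley transform of the Hankel operator. It is this bound that removes the need for a gap.

Section \ref{secReview} recalls balanced truncation and fixes the assumptions. Section \ref{secRadius} derives the radius of convergence, and Section \ref{secError} the stability and error of the polynomial model. Section \ref{secOrder} treats a prescribed order, including the series of \cite{BR} itself. Section \ref{secExample} shows by an example that the estimates for one parameter are sharp, and Section \ref{secConclusions} discusses their limitations.

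\section{REVIEW OF BALANCED TRUNCATION FOR SYSTEMS WITH PARAMETERS}
\label{secReview}

Consider the system
\begin{equation}
\dot x=A(m)x+B(m)u,\qquad y=C(m)x,\qquad x\in\R^N,\quad m\in[-1,1]^d .
\label{system}
\end{equation}
For $0<a\le1$ let
$$
\Omega_a=\{\cos\theta:\ \theta\in\C^d,\ |\im\theta_j|\le a\},
$$
with the cosine taken componentwise. This is a product of ellipses around the box.

\textit{Standing assumption.} The matrices $A,B,C$ are holomorphic near $\Omega_a$ and real for real $m$, and $A(m)$ is Hurwitz for every $m\in\Omega_a$.

Any real analytic family that is Hurwitz on the box satisfies this for some $a$. The realization need not be minimal.

Let $h(t,m)=Ce^{At}B$ be the impulse response and $G(s,m)$ the transfer function, assumed not identically zero. The Hankel operator
$$
(H(m)u)(t)=\int_0^\infty h(t+t',m)u(t')\,\d t'
$$
acts between spaces $L^2(0,\infty)$ of vector functions. It has rank at most $N$ and is holomorphic in the trace norm $\|\cdot\|_1$. Its singular values $\sigma_1(m)\ge\sigma_2(m)\ge\cdots$ are the Hankel singular values. For any operator function we write $H^\#(m)=H(\bar m)^*$, the holomorphic extension of the adjoint.

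If $m$ is real and $\sigma_r(m)>\sigma_{r+1}(m)$, the balanced truncation $G_r$ of order $r$ is stable \cite{PS}, and \cite{Enns,Glover}
\begin{equation}
\|G(\cdot,m)-G_r(\cdot,m)\|_{\mathcal H_\infty}\le2\sum_{i>r}\sigma_i(m).
\label{classical}
\end{equation}
Let $U:\C^r\to L^2$ be a real isometry onto the span of the first $r$ left singular vectors of $H(m)$. Then $G_r$ has the realization
\begin{equation}
A_r=U^*\partial_tU,\qquad B_r=U^*h,\qquad C_r=U|_{t=0}.
\label{realization}
\end{equation}
Indeed, let $(\tilde A,\tilde B,\tilde C)$ be a minimal balanced realization with Gramian $\Sigma$. The left singular vectors are the columns of $\tilde Ce^{\tilde At}\Sigma^{-1/2}$. With the first $r$ of them as $U$, (\ref{realization}) becomes
\begin{equation}
\big(\Sigma_1^{1/2}\tilde A_{11}\Sigma_1^{-1/2},\ \Sigma_1^{1/2}\tilde B_1,\ \tilde C_1\Sigma_1^{-1/2}\big),\qquad \Sigma_1=\mathrm{diag}(\sigma_1,\dots,\sigma_r).
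\label{similar}
\end{equation}
Any other choice of $U$ gives an orthogonally similar triple. Integration by parts yields $A_r+A_r^T=-C_r^TC_r$, so the realization is output normal.

Fix a tolerance $\eps>0$ and define
\begin{equation}
M=\max_{m\in\Omega_a}\|H(m)\|_1,\quad
n=\max_{m\in[-1,1]^d}\sum_i\min\Big(1,\frac{\sigma_i(m)}{\eps}\Big),\quad
K=\log\Big(e+\frac M\eps\Big),\quad L=\frac{(1+n)K}{a}.
\label{constants}
\end{equation}
We call $n$ the effective order. It counts the singular values above $\eps$, adds the remaining tail measured in units of $\eps$, and involves real parameter values only.

We shall expand around $m^0\in[-1,1]^d$, in the polydisc
$$
\D(m^0,R)=\Big\{m\in\C^d:\ |m_j-m^0_j|<R\Big(R+\sqrt{1-(m_j^0)^2}\Big)\Big\}.
$$
The concentric polydisc with halved radii is denoted by $\frac12\D(m^0,R)$. A \textit{random point} will mean $m^0=\cos\theta$ with $\theta$ uniform in $[0,2\pi]^d$, that is, a point with the Chebyshev distribution. For vectors, $|z|_1$ and $|z|_\infty$ are the usual norms, and $c,c_0,c_1$ are positive absolute constants.

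For real $\theta$ and $R\le1/8$,
\begin{equation}
\D(\cos\theta,R)\subset\{\cos(\theta+z):\ |z|_\infty\le8R\}.
\label{cosine}
\end{equation}
To check this in one coordinate, write $m=\cos\theta'$, $p=\sin\frac{\theta'+\theta}2$ and $q=\sin\frac{\theta'-\theta}2$, choosing the sign of $\theta'$ so that $|q|\le|p|$. Then $|m-\cos\theta|=2|pq|$ and $|\sin\theta|\le2|p|+2|pq|$. For a point of the disc this gives $\frac74|pq|<R^2+2R|p|$. Hence $|q|\le2R$, and $|\theta'-\theta|\le8R$ modulo $2\pi$.

Given a threshold $\tau\in[\eps,2\eps]$, we say that $(m^0,\tau)$ is \textit{$R$-regular} if $\D(m^0,R)\subset\Omega_a$ and there is a holomorphic family of projections $P(m)$ on $\D(m^0,R)$ such that:
\begin{enumerate}
\item for real $m$, $\tau$ is not a singular value of $H(m)$, and $P(m)$ is the orthogonal projection onto the left singular vectors with $\sigma_i(m)>\tau$;
\item $\|P(m)-P(m^0)\|\le1/10$;
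\item $P(m)=H(m)Z(m)$ for some operator $Z(m)$ with $\|Z(m)\|\le4/\eps$.
\end{enumerate}
The rank $r$ of $P(m)$ is then constant, and $r\le n$. We shall see in Section \ref{secError} that the series of (\ref{realization}) then converges on $\D(m^0,R)$.

\section{RADIUS OF CONVERGENCE OF THE POWER SERIES}
\label{secRadius}

We attach a plurisubharmonic function to $H$ and show that, on average, it grows slowly away from the real box. At a point of slow growth, a bounded function of $HH^\#$ varies little in trace norm. Such a variation leaves most thresholds undisturbed. Standard facts on determinants and on Poisson integrals are taken from \cite{Simon,Rudin,Garnett}.

\subsection{A plurisubharmonic function}

Let $F$ be the identity plus an operator of finite rank, with singular values $s_i(F)$, and put $\ell(F)=\sum_i\log^+s_i(F)$. Then $e^{\ell(F)}=\sup_{j\ge0}\|\wedge^jF\|$, which is also the supremum of $|\det(V_1^*FV_2)|$ over all $j\ge0$ and all isometries $V_1,V_2$ defined on $\C^j$. One has
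\begin{equation}
\ell(F_1F_2)\le\ell(F_1)+\ell(F_2),\qquad
\ell(F^{-1})+\log|\det F|=\ell(F),\qquad
\ell(I+Y)\le\|Y\|_1 .
\label{ell}
\end{equation}
For $X$ of finite rank with $I-iX$ invertible, define
$$
\Theta(X)=(I+iX)(I-iX)^{-1},\qquad \Phi(X)=\ell(\Theta(X))+\log|\det(I-iX)|.
$$
If $X$ is self-adjoint, $\Theta(X)$ is unitary and $\Phi(X)=\log|\det(I-iX)|\ge0$. For such an $X$ and any $Y$ of finite rank, put $Y_\pm=Y(I\pm iX)^{-1}$. Then $\Theta(X+Y)=(I+iY_+)\Theta(X)(I-iY_-)^{-1}$, and (\ref{ell}) gives
\begin{equation}
\Phi(X+Y)\le\Phi(X)+\|Y(I+iX)^{-1}\|_1+\|Y(I-iX)^{-1}\|_1,\qquad X=X^*.
\label{basic}
\end{equation}

By Schur's formula,
$$
e^{\Phi(X)}=\sup_{V_1,V_2}\left|\det\begin{pmatrix}I-iX&-V_2\\V_1^*(I+iX)&0\end{pmatrix}\right| .
$$
We use this as the definition of $\Phi$ when $I-iX$ is singular. Inequality (\ref{basic}) persists, by continuity of each determinant, and for $X=0$ it reads $\Phi(Y)\le2\|Y\|_1$. The determinants thus form a locally bounded family of holomorphic functions. Hence, along any holomorphic family of operators, $e^\Phi$ is continuous and $\Phi$ is plurisubharmonic.

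We apply this to
$$
X(\theta)=\frac1\eps\begin{pmatrix}0&H(\cos\theta)\\H^\#(\cos\theta)&0\end{pmatrix},\qquad w(\theta)=\Phi(X(\theta)).
$$
For $|\im\theta|_\infty\le a$ one has $\|X\|_1\le2M/\eps\le 2e^K$. For real $\theta$, $X$ is self-adjoint and its nonzero eigenvalues are $\pm\sigma_i/\eps$. Taking $Y=(\lambda-1)X$ in (\ref{basic}) gives
\begin{equation}
\Phi(\lambda X(\theta))\le w(\theta)+4n|\lambda-1|,\qquad \theta\in\R^d,\ \lambda\in\C.
\label{scaling}
\end{equation}

\subsection{Average growth}

Let $\Psi(y)$ be the mean of $w(\theta+iy)$ over $\theta\in[0,2\pi]^d$. Take $y\in\R^d$ with $\eta=|y|_\infty/a\in(0,1/K]$. On the strip $0\le\im\zeta\le1$ consider
$$
g(\zeta)=e^{iK(\zeta-i\eta)},\qquad\lambda(\zeta)=1-(1-g(\zeta))^2,\qquad
\varphi(\zeta)=\Phi\big(\lambda(\zeta)X(\theta+\zeta y/\eta)\big),
$$
with $\theta$ real. The function $\varphi$ is subharmonic and bounded above, and $\varphi(i\eta)=w(\theta+iy)$. Therefore $w(\theta+iy)\le\int\varphi\,\d\omega$, where $\omega$ is the harmonic measure of the strip at $i\eta$.

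The upper edge has measure $\eta$. On it $|g|\le e^{1-K}\le1$ and $|\lambda|\le3|g|$, so that $\varphi\le12e<33$. On the lower edge we use (\ref{scaling}). Since $\int g\,\d\omega=1$ and $|g|\le e^{K\eta}$,
$$
\int|\lambda-1|\,\d\omega=\int|g|^2\,\d\omega-1\le e^{2K\eta}-1\le7K\eta .
$$
Altogether,
$$
w(\theta+iy)\le\int_\R w(\theta+\xi y/\eta)\,\d\omega(\xi)+28nK\eta+33\eta .
$$
We average over $\theta$. As $w$ is periodic and $\Psi(0)\ge0$, the result is $\Psi(y)\le\Psi(0)+33L|y|_\infty$.

For real $\theta$ and $0<\rho<a$, let
\begin{equation}
\Delta_\rho(\theta)=\int_{\mathbb T^d}w(\theta+\rho z)\,\d z-w(\theta)\ \ge0,
\label{defDelta}
\end{equation}
where $\d z$ is the normalized measure on the unit torus. By Fubini's theorem, the mean of $\Delta_\rho$ over $\theta$ is $\int\Psi(\rho\im z)\,\d z-\Psi(0)$. Hence
\begin{equation}
\mathbb E\,\Delta_\rho\le33L\rho\qquad\text{for }\rho\le a/K.
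\label{mean}
\end{equation}

\subsection{Variation in trace norm}

We first turn the smallness of (\ref{defDelta}) into a pointwise estimate.

\begin{lemma}\label{lemContact}
Let $v$ be plurisubharmonic and $f$ holomorphic near the closed unit polydisc, with $\log|f|\le v$ and $\log|f(0)|=v(0)>-\infty$. Suppose that $\Delta=\int_{\mathbb T^d}v\,\d z-v(0)\le1/20$. Then $f$ has no zeros in $|z|_1\le1/4$, and $v-\log|f|\le8\Delta$ in $|z|_1\le1/8$.
\end{lemma}

\begin{proof}
Let $p\ge v$ be the Poisson integral of $v|_{\mathbb T^d}$, which is harmonic in each variable. The function $u=p-\log|f|$ is nonnegative and superharmonic in each variable, and $u(0)=\Delta$. Its mean over any polydisc centred at $0$ is thus at most $\Delta$.

Suppose that $f(b)=0$ with $|b|_1\le1/4$. Let $J(s_1,\dots,s_d)$ be the mean of $\log|f|$ over the torus with centre $b$ and radii $s_j$. It increases with each $s_j$. Jensen's formula on the complex lines through $b$ gives
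$$
J(\tfrac14,\dots,\tfrac14)\le J(\tfrac12,\dots,\tfrac12)-\log2\le p(b)-\log2 .
$$
So the mean of $u$ over the polydisc with centre $b$ and radii $1/4$ is at least $\log 2$. This polydisc lies inside the one with centre $0$ and radii $1/4+|b_j|$, whose volume is larger by the factor $\prod_j(1+4|b_j|)^2\le e^2$. It follows that $\log2\le e^2\Delta$, which is false.

Thus $u$ is harmonic in each variable on $|z|_1\le1/4$. If $|z|_1\le1/8$, each coordinate disc of radius $1/8$ around $z$ lies in this set. By Harnack's inequality, the gradient of $u$ in each complex coordinate is at most $16u(z)$. Integrating from $0$ to $z$ gives $u(z)\le e^2\Delta\le8\Delta$. Finally, $v-\log|f|\le u$.
\end{proof}

Fix a real $\theta$ with $\Delta=\Delta_\rho(\theta)\le1/20$, and put $\rho_1=\rho/(8d)$ and $\rho_2=\rho/(16d^2)$. We apply the lemma to $w$ and $f=\det(I-iX)$, on the polydisc with centre $\theta$ and radius $\rho$. It shows that $\Theta(z):=\Theta(X(\theta+z))$ is holomorphic near $|z|_\infty\le\rho_1$, and that $\ell(\Theta(z))\le8\Delta$ there.

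Conjugation by $\mathrm{diag}(I,-I)$ changes $X$ into $-X$. So $I+iX$ is invertible too, and $\ell(\Theta^{-1})=\ell(\Theta)$. Therefore $\sum_i|\log s_i(\Theta)|\le16\Delta$ and
$$
\|\Theta^*\Theta-I\|_1\le e^{32\Delta}-1\le80\Delta .
$$
Since $\Theta(0)$ is unitary, $E(z)=\Theta(0)^*\Theta(z)-I$ satisfies
$$
E(0)=0,\qquad E+E^*+E^*E=\Theta^*\Theta-I .
$$
Average this identity over the torus $|z_j|=\rho_1$ and take the trace. The means of $E$ and $E^*$ vanish, so the mean of $\|E^*E\|_1=\tr E^*E$ is at most $80\Delta$. The mean of $\|E+E^*\|_1$ is then at most $160\Delta$. For a multi-index $\alpha\ne0$, the $\alpha$th Fourier coefficient of $E+E^*$ is $\rho_1^{|\alpha|}E_\alpha$, where $E_\alpha$ is the Taylor coefficient of $E$. Hence
\begin{equation}
\|\Theta_\alpha\|_1\le160\Delta\,\rho_1^{-|\alpha|},\qquad\alpha\neq0 .
\label{coefficients}
\end{equation}

Now define
$$
Y=\eps^{-1}H^\#(I+\eps^{-2}HH^\#)^{-1},\qquad T=\eps^{-1}HY=I-(I+\eps^{-2}HH^\#)^{-1}.
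$$
The first block column of $\frac12(I+\Theta)=(I+iX)(I+X^2)^{-1}$ has the entries $I-T$ and $iY$. In particular $\|Y\|\le\frac12\|\Theta\|\le\frac12e^{8\Delta}<1$. Write $T(\theta+z)=\sum_\alpha T_\alpha z^\alpha$. The $T_\alpha$ are self-adjoint, because $T$ is self-adjoint for real $z$. As $\sum_{\alpha\ne0}(2d)^{-|\alpha|}\le1$, (\ref{coefficients}) yields
\begin{equation}
\sum_{\alpha\ne0}\rho_2^{|\alpha|}\,\|T_\alpha\|_1\le80\Delta .
\label{variation}
\end{equation}

\subsection{Choice of the threshold}

For an operator with no spectrum on the line $\re\zeta=\mu$, we call \textit{upper projection} its Riesz projection for the half-plane $\re\zeta>\mu$.

\begin{lemma}\label{lemCut}
Let $T_0$ be compact and self-adjoint, and let $S\ge0$ be a Hilbert--Schmidt operator. For all real $\mu$ outside a set of measure at most $c_0\tr S^2$, the following holds. For every $V$ with $\|V\|\le1$, the operator $T_1=T_0+SVS$ has no spectrum on $\re\zeta=\mu$, and the upper projections satisfy $\|P_1-P_0\|\le1/10$.
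\end{lemma}

\begin{proof}
Put $\gamma=1/40$, $Q(\zeta)=(T_0-\zeta)^{-1}$ and $F=SQS$. In the upper half-plane $\im F\ge0$, so that
$$
|\det(I-iF/\gamma)|^2=\det(I+2\im F/\gamma+F^*F/\gamma^2)\ge1+\|F\|^2/\gamma^2 .
$$
Thus $u=\log|\det(I-iF/\gamma)|$ is harmonic and nonnegative, and $u\le\|F\|_1/\gamma\le\tr S^2/(\gamma\im\zeta)$. It is therefore the Poisson integral of a positive measure of mass at most $\pi\tr S^2/\gamma$.

Let $e_j$ be an orthonormal eigenbasis of $T_0$, with eigenvalues $\lambda_j$, and let $k_j=\|Se_j\|$. We apply the Hardy--Littlewood maximal theorem to the measure just found and to $\sum_jk_j^2\delta_{\lambda_j}$, which has mass $\tr S^2$. We also discard the countable spectrum of $T_0$. For $\mu$ outside a set of measure $c_0\tr S^2$ we get $u(\mu+iy)\le\frac12\log2$ for all $y>0$, and, with $b_j=|\lambda_j-\mu|$,
$$
\sum_{b_j\le b}k_j^2\le\gamma b\qquad\text{for all }b>0 .
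$$
The first property gives $\|F(\mu+iy)\|\le\gamma$ for $y>0$, and hence for all real $y$, by taking adjoints and limits. So $T_1-\zeta$ is invertible for $\zeta=\mu+iy$, and
\begin{equation}
P_1-P_0=\frac1{2\pi}\int_\R\big((T_1-\zeta)^{-1}-Q\big)\d y=-\frac1{2\pi}\int_\R QS\,V(I+FV)^{-1}SQ\,\d y .
\label{difference}
\end{equation}
For $\xi=\sum_j\xi_je_j$, residues and the arithmetic--geometric mean inequality give
$$
\int_\R\|SQ\xi\|^2\d y\le2\pi\sum_{i,j}\frac{|\xi_i||\xi_j|k_ik_j}{b_i+b_j}
\le2\pi\sum_i|\xi_i|^2\sum_jk_j^2\frac{(b_i/b_j)^{1/2}}{b_i+b_j}\le2\pi^2\gamma\|\xi\|^2 .
$$
The last step uses the second property and the fact that $b\mapsto(b_i/b)^{1/2}/(b_i+b)$ is decreasing, with integral $\pi$ over $(0,\infty)$. The same bound holds for $Q^*$. By (\ref{difference}) and the Cauchy--Schwarz inequality, $\|P_1-P_0\|\le\pi\gamma/(1-\gamma)<1/10$.
\end{proof}

Assume now that $\Delta\le1/800$, and define $S\ge0$ by $S^2=\sum_{\alpha\ne0}\rho_2^{|\alpha|}|T_\alpha|$. By (\ref{variation}), $\tr S^2\le80\Delta\le1/10$. For $|z|_\infty\le\rho_2$, the Cauchy--Schwarz inequality gives
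$$
|\ip{(T(\theta+z)-T_0)\xi}{\xi'}|\le\|S\xi\|\,\|S\xi'\| .
$$
Hence $T(\theta+z)=T_0+SV(z)S$ with $\|V(z)\|\le1$, and Lemma \ref{lemCut} applies to all these $z$ at once.

Let $\mu=\tau^2/(\eps^2+\tau^2)\in[\frac12,\frac45]$ lie outside the exceptional set, and let $P$ be the upper projection of $T$. Both $T$ and $P$ depend on $z$ only through $m=\cos(\theta+z)$. By (\ref{cosine}), they are holomorphic on $\D(\cos\theta,\rho_2/8)$. For real $m$ the eigenvalues of $T$ are $\sigma_i^2/(\eps^2+\sigma_i^2)$, so conditions 1) and 2) of regularity hold. For $\xi$ in the range of $P$,
$$
\|T\xi\|\ge\|T_0\xi\|-\tfrac1{10}\|\xi\|\ge\tfrac12\|P_0\xi\|-\tfrac1{10}\|\xi\|\ge\tfrac13\|\xi\| .
$$
This range is finite-dimensional and invariant under $T$, so $T$ has an inverse $T'$ on it with $\|T'\|\le3$. Then $P=TT'P=H(\eps^{-1}YT'P)$, which is condition 3).

The derivative of $\mu$ with respect to $\tau$ is at least $4/(25\eps)$. We conclude that, for some $c_1$,
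\begin{equation}
\frac1\eps\Big|\Big\{\tau\in[\eps,2\eps]:\ (\cos\theta,\tau)\text{ is not }\frac{\rho}{128d^2}\text{-regular}\Big\}\Big|\le c_1\Delta_\rho(\theta).
\label{fraction}
\end{equation}
We take $c_1\ge800$, so that (\ref{fraction}) holds trivially also when $\Delta_\rho(\theta)>1/800$. Averaging over $\theta$, and using (\ref{mean}) with $\rho=\delta/(33c_1L)$, proves our main result.

\begin{theorem}\label{thRadius}
Let (\ref{system}) satisfy the standing assumption, and let $0<\delta<1$. Let $m^0$ be a random point and let $\tau$ be independent and uniform in $[\eps,2\eps]$. With probability at least $1-\delta$, the pair $(m^0,\tau)$ is $R$-regular for
$$
R=\frac{c\,\delta}{d^2L}=\frac{c\,\delta\,a}{d^2(1+n)\log(e+M/\eps)} .
$$
\end{theorem}

The proof uses only that $H$ is a holomorphic family of operators of finite rank. The theorem therefore also holds for the truncated SVD of any matrix function holomorphic near $\Omega_a$.

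\subsection{Covering the whole interval}

Let $d=1$. Call an interval $I\subset[0,\pi]$ \textit{good} if it contains a point $\theta$ with $c_1\Delta_\rho(\theta)<1$, where $\rho=512|I|$. By (\ref{fraction}), $(\cos\theta,\tau)$ is then $4|I|$-regular for some $\tau$. Moreover $\cos I\subset\frac12\D(\cos\theta,4|I|)$, because $|\cos\theta'-\cos\theta|\le|I|(|I|+|\sin\theta|)$ for $\theta'\in I$.

Divide $[0,\pi]$ into $\lceil1024\pi L\rceil$ equal intervals, so that $\rho\le a/(2K)$. Keep the good ones, bisect the others, and repeat. Since $\Delta_\rho$ is even, (\ref{mean}) and Markov's inequality show that the intervals which are not good have total length at most $33\pi c_1L\rho$ at each stage. There are thus $O(L)$ of them at each stage.

On the other hand, Schwarz's lemma gives $\|X(\theta+z)-X(\theta)\|_1\le4M|z|/(a\eps)$. By (\ref{basic}), $\Delta_\rho(\theta)\le8M\rho/(a\eps)$ for every real $\theta$. All intervals are therefore good after $O(K)$ stages, and we obtain the following.

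\begin{theorem}\label{thCover}
Let $d=1$ and let (\ref{system}) satisfy the standing assumption. There are at most
$$
\frac{LK}{c}=\frac{(1+n)\log^2(e+M/\eps)}{c\,a}
$$
triples $(m^j,\tau_j,R_j)$, with $(m^j,\tau_j)$ being $R_j$-regular, such that the discs $\frac12\D(m^j,R_j)$ cover $[-1,1]$.
\end{theorem}

\section{STABILITY AND ERROR OF THE POLYNOMIAL MODEL}
\label{secError}

Let $(m^0,\tau)$ be $R$-regular, with rank $r\ge1$, and write $\D=\D(m^0,R)$. Define
$$
\Gamma=\max_{m\in\Omega_a}\int_0^\infty\big((1+t)\|h\|+\|\partial_th\|\big)\d t,\qquad\kappa=\Gamma/\eps .
$$
Since $\eps\le\sigma_1(m^0)\le\Gamma$, one has $\kappa\ge1$. Let $U_0$ be a real isometry onto the range of $P(m^0)$, and put
\begin{equation}
U(m)=P(m)U_0\big(U_0^*P(m)U_0\big)^{-1/2}.
\label{frame}
\end{equation}
By condition 2), $U$ is holomorphic on $\D$ and $\|U\|,\|U^\#\|\le6/5$. For real $m$ it is a real isometry onto the range of $P(m)$.

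The operator $\partial_tH$ is the Hankel operator of $\partial_th$, so its norm is at most $\Gamma$. Condition 3) then gives $\|\partial_tU\|\le5\kappa$. Being holomorphic in $L^2$ and bounded in the Sobolev space $W^{1,2}$, $U$ is holomorphic in $W^{1,2}$. Hence (\ref{realization}), with $U^\#$ in place of $U^*$, is holomorphic on $\D$. Using $\sup_t\|h\|\le\Gamma$ and $|\xi(0)|^2\le2\|\xi\|\|\partial_t\xi\|$, one finds
\begin{equation}
\|A_r\|\le6\kappa,\qquad\|B_r\|\le2\Gamma,\qquad\|C_r\|\le4\kappa^{1/2}\qquad\text{on }\D .
\label{bounds}
\end{equation}

Let $A^{[k]},B^{[k]},C^{[k]}$ be the Taylor polynomials of total degree $k$ of these matrices at $m^0$, and let $q=2^{-k}$. By Cauchy's estimate on the lines through $m^0$, their errors on $\frac12\D$ are at most $q$ times the bounds in (\ref{bounds}). Our reduced model is
\begin{equation}
\hat A=A^{[k]}-\beta I,\qquad\hat B=B^{[k]},\qquad\hat C=C^{[k]},\qquad\beta=12\kappa q^{1/3},
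\label{model}
\end{equation}
and we denote its transfer function by $\hat G$.

Let $m\in\frac12\D$ be real. Then $A_r+A_r^T\le0$ and $\|A^{[k]}-A_r\|\le\beta/2$, so that $\hat A+\hat A^T\le-\beta I$. For $\re s\ge0$ it follows that
$$
\|(sI-\hat A)^{-1}\|\le2/\beta,\qquad\|((s+\beta)I-A_r)^{-1}\|\le1/\beta .
$$
Replacing the three matrices one at a time gives
$$
\|\hat G(s)-G_r(s+\beta)\|\le8\Gamma\kappa^{1/2}\Big(\frac{6q}\beta+\frac{12\kappa q}{\beta^2}\Big)\le8\Gamma q^{1/3}.
$$
The difference $G_r(s+\beta)-G(s+\beta)$ is bounded by (\ref{classical}). Finally,
$$
\|G(s+\beta)-G(s)\|\le\beta\int_0^\infty t\|h\|\,\d t\le12\Gamma\kappa q^{1/3}.
$$
The sum of the three terms gives the error estimate.

\begin{theorem}\label{thError}
Let $(m^0,\tau)$ be $R$-regular with rank $r\ge1$. The balanced truncation of order $r$ has a realization that is holomorphic on $\D(m^0,R)$. For every $k\geq0$ and every real $m\in\frac12\D(m^0,R)$, the polynomial model (\ref{model}) satisfies $\hat A+\hat A^T\le-\beta I$ and
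\begin{equation}
\|G(\cdot,m)-\hat G(\cdot,m)\|_{\mathcal H_\infty}\le2\sum_{i>r}\sigma_i(m)+\frac{20\,\Gamma^2}{\eps}\,2^{-k/3}.
\label{error}
\end{equation}
Here $r\le n$, and all the discarded singular values are smaller than $2\eps$. The last term is at most $\eps$ as soon as $k\ge13+6\log_2(\Gamma/\eps)$.
\end{theorem}

For $r=0$ the zero model satisfies (\ref{classical}). Theorems \ref{thCover} and \ref{thError} thus give, for one parameter, a piecewise polynomial model that is stable and satisfies (\ref{error}) on the entire interval.

The Taylor coefficients can be found from finite matrices. Let $W_c(m)$ and $W_o(m)$ be the Gramians, write $U_0=C(m^0)e^{A(m^0)t}Z_0$, and let $W(m)$ solve
$$
A(m)^TW+WA(m^0)+C(m)^TC(m^0)=0 .
$$
Let $\phi(\lambda)$ equal $1/\lambda$ near the $r$ retained eigenvalues of $W_cW_o$ and $0$ near the others. With $Z_1=\phi(W_cW_o)W_cWZ_0$ and $Z_2=Z_1(Z_1^TW_oZ_1)^{-1/2}$, formula (\ref{frame}) becomes $U=Ce^{At}Z_2$. Therefore $A_r=Z_2^TW_oAZ_2$, $B_r=Z_2^TW_oB$ and $C_r=CZ_2$. The Gramians and $W$ are expanded by recursions of the type given in \cite{BR}.

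\section{POWER SERIES FOR A PRESCRIBED ORDER}
\label{secOrder}

In \cite{BR} the order $r$ is fixed in advance and each singular vector is expanded separately. A gap is then unavoidable, but only the relative gap matters. Assume that $\sigma_r$ does not vanish identically on the box, and define, for $j\le r$,
$$
\Lambda_j=1+\sum_{i\le j}\mathbb E\log\frac M{\sigma_i(m^0)},\qquad\gamma_j(m^0)=1-\frac{\sigma_{j+1}(m^0)}{\sigma_j(m^0)} .
$$
The expectation over the random point $m^0$ is finite, since $\|\wedge^jH\|$ dominates the modulus of a nonzero analytic function.

We now take $w(\theta)=\log\|\wedge^rH(\cos\theta)\|$, which is plurisubharmonic and at most $r\log M$. The strip argument of Section \ref{secRadius}, with $\lambda=1$ and any $\eta<1$, gives $\Psi(y)\le(1-\eta)\Psi(0)+\eta\,r\log M$. Hence $\mathbb E\,\Delta_\rho\le\Lambda_r\rho/a$, and
\begin{equation}
\mathbb P(\Delta_\rho>1/20)\le20\Lambda_r\rho/a .
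\label{markov}
\end{equation}

Suppose that $\Delta_\rho(\theta)\le1/20$ and $\gamma=\gamma_r(m^0)>0$, where $m^0=\cos\theta$. Let $f(m)=\ip{\wedge^rH(m)\,v}{u}$, where $u,v$ are the leading singular vectors of $\wedge^rH(m^0)$. By Lemma \ref{lemContact}, $f\ne0$ and $F=\wedge^rH/f$ has norm at most $3/2$ for $m=\cos(\theta+z)$, $|z|_\infty\le\rho/(8d)$. By Schwarz's lemma, $FF^\#$ differs from its value at $m^0$ by at most $\gamma/100$ when $|z|_\infty\le\gamma\rho/(4000d)$.

At $m^0$, the operator $FF^\#$ has the simple eigenvalue $1$, and the rest of its spectrum lies in $[0,1-\gamma]$. Integrate the resolvent over the circle $|\zeta-1|=\gamma/2$. This gives a holomorphic eigenvalue $\lambda(m)\ne0$ and a projection $\Pi(m)$ of rank one, with $\|\Pi(m)-\Pi(m^0)\|\le1/49$. For real $m$ this eigenvalue is the largest one and is simple. So $\sigma_r(m)>\sigma_{r+1}(m)$, and $\Pi(m)$ projects onto the exterior product of the first $r$ left singular vectors.

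Let $\mathsf e(\xi)$ denote exterior multiplication by $\xi$, which has norm at most $\|\xi\|$. Define $P(m)$ by
$$
\ip{P(m)\xi}{\xi'}=\tr\big(\Pi(m)\,\mathsf e(\xi)\,\mathsf e(\xi')^*\big).
$$
Then $P$ is holomorphic and $\|P(m)-P(m^0)\|\le\|\Pi(m)-\Pi(m^0)\|_1\le2/49$. For real $m$ it is the orthogonal projection onto the first $r$ left singular vectors. By analytic continuation, $P$ is everywhere a projection commuting with $HH^\#$, and
\begin{equation}
\det(I-P+HH^\#P)=ff^\#\lambda\ne0,
\label{product}
\end{equation}
since both sides equal $(\sigma_1\cdots\sigma_r)^2$ for real $m$. Thus $P=HZ$ with $Z=H^\#(I-P+HH^\#P)^{-1}P$ holomorphic. Formulas (\ref{frame}) and (\ref{realization}) then give a holomorphic realization of $G_r$.

The same argument can be applied to all the orders $j\le r$ at once, adding the probabilities in (\ref{markov}). Let $P_j$ be the resulting projections, with $P_0=0$. Formula (\ref{frame}), applied to $P_j-P_{j-1}$, continues the left singular vector $u_j$. By (\ref{product}), each $\sigma_j^2$ is a quotient of holomorphic functions without zeros. So $\sigma_j^{\pm1/2}$ and the right singular vector $H^\#u_j/\sigma_j$ are holomorphic on the polydisc, and by (\ref{similar}) so is $(\tilde A_{11},\tilde B_1,\tilde C_1)$. In view of (\ref{cosine}), we have proved the following.

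\begin{theorem}\label{thOrder}
Let (\ref{system}) satisfy the standing assumption, with $\sigma_r\not\equiv0$ on the box, and let $m^0$ be a random point. Each of the following holds with probability at least $1-\delta$, and is understood to be void if its radius is zero.
\begin{enumerate}
\item The balanced truncation of order $r$ has a realization that is holomorphic on $\D(m^0,R)$, with
$$
R=\frac{c\,\delta\,a\,\gamma_r(m^0)}{d\,\Lambda_r}.
$$
\item The first $r$ singular values and singular vectors of $H$, and the truncated balanced realization $(\tilde A_{11},\tilde B_1,\tilde C_1)$, are holomorphic on $\D(m^0,R)$, with
$$
R=\frac{c\,\delta\,a\,\min_{j\le r}\gamma_j(m^0)}{d\,(\Lambda_1+\dots+\Lambda_r)}.
$$
\end{enumerate}
\end{theorem}

The second statement concerns the very series whose first three terms are computed in \cite{BR}.

\section{APPLICATION: A SYSTEM OF DAMPED MASSES}
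\label{secExample}

Take $d=1$ and $a=1$, and fix integers $r\ge1$ and $\nu\ge2+2\log r$. Consider $r+1$ unit masses with unit dampers, each driven by its own force. Their velocities are measured through a gain matrix that depends on $m$:
\begin{equation}
\dot x=-x+u,\qquad y=2\eps D(m)x,\qquad
D(m)=\begin{pmatrix}\frac12&\eta&\cdots&\eta\\\eta&g_1(m)&&\\\vdots&&\ddots&\\\eta&&&g_r(m)\end{pmatrix}.
\label{example}
\end{equation}
Here $\eta>0$ is small, the blank entries are zero, and
$$
g_j(m)=4+e^{2\nu}\sin^2(\nu m+\pi j/r).
$$
For real $m$, the Hankel singular values are $\eps$ times the eigenvalues of $D(m)$. The first $r$ of them exceed $3\eps$. The last one is $\eps\lambda_\eta(m)$, where $\lambda_\eta\to1/2$ uniformly as $\eta\to0$. Every threshold in $[\eps,2\eps]$ thus selects the order $r$, and $\gamma_r\ge2/3$.

On $\Omega_1$ one has $|\im m|<1.2$, so $\log(M/\eps)$ lies between $2\nu$ and $5\nu+O(1)$. Also $r\le n\le r+1$. Hence, up to absolute factors, $K$ equals $\nu$, $L$ equals $r\nu$, and $\Lambda_r$ is at most $r\nu$.

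Let $\mathcal R(m^0)$ be the largest radius of convergence at $m^0$ among all analytic realizations of $G_r$. We claim that, for $\eta$ small enough and all $m^0\in[-1,1]$,
\begin{equation}
\mathcal R(m^0)\le\psi(m^0):=\mathrm{dist}\Big(m^0,\frac\pi{r\nu}\mathbb Z\Big)+\frac{4e^{-\nu}}\nu .
\label{psi}
\end{equation}
Suppose not. Then there are a sequence $\eta\to0$, points $m^0_\eta\to m^0$, and realizations that are holomorphic on the discs with centre $m^0_\eta$ and radius $\psi(m^0_\eta)$. The first Markov parameter of $G_r$ satisfies $\tr(C_rB_r)=2\eps(\tr D-\lambda_\eta)$, so $\lambda_\eta$ extends holomorphically to the same disc. The extension is still an eigenvalue of $D(m)$, and is therefore bounded uniformly in $\eta$. By Vitali's theorem, $\lambda_\eta\to1/2$ locally uniformly on the disc with centre $m^0$ and radius $\psi(m^0)$.

This disc contains a point $m_*=\pi l/(r\nu)+iy_*$, with $l$ an integer and $\sinh(\nu y_*)=\sqrt{7/2}\,e^{-\nu}$, since $y_*\le2e^{-\nu}/\nu$. At this point $g_j(m_*)=1/2$ for exactly one index, namely $j\equiv-l\pmod r$. By Hurwitz's theorem, $g_j-\lambda_\eta$ vanishes at some point $m_\eta\to m_*$. But then, at $m_\eta$,
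$$
0=\det(D-\lambda_\eta I)=-\eta^2\prod_{i\ne j}(g_i-\lambda_\eta),
$$
and the right-hand side is nonzero for small $\eta$. This contradiction proves (\ref{psi}). In particular, $\mathcal R\le3/(r\nu)$ everywhere.

Suppose next that some intervals $|m-m^j|\le\mathcal R(m^j)/2$, with $m^j\in[-1,1]$, cover $[-1,1]$. Since $\psi$ has Lipschitz constant $1$, each of them contributes at most $2$ to the integral
$$
\int_{-1}^1\frac{\d m}{\psi(m)}\ge2\Big\lfloor\frac{2r\nu}\pi\Big\rfloor\log\Big(1+\frac{\pi e^\nu}{8r}\Big)\ge c\,r\nu^2 .
$$
We collect these facts in a last statement.

\begin{theorem}\label{thSharp}
For all integers $r\ge1$ and $\nu\ge2+2\log r$, and all small enough $\eta>0$, the system (\ref{example}) has $r\le n\le r+1$ and $c\nu\le K\le\nu/c$. At every point of $[-1,1]$, the power series of every analytic realization of its balanced truncation of order $r$ has radius at most $1/(cL)$. At least $cLK$ expansions, each used within half its radius, are needed to cover $[-1,1]$.
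\end{theorem}

Thus, for one parameter and fixed $a$ and $\delta$, Theorems \ref{thRadius} and \ref{thCover} are optimal up to constant factors. So is the dependence on $\Lambda_r$ in the first part of Theorem \ref{thOrder}.

The example also shows that exceptional points cannot be avoided. At $m^0=0$ the radius is at most $4e^{-\nu}/\nu$, which is bounded by a positive power of $\eps/M$. For $d=2$, replace $m$ by $(m_1+m_2)/2$. By (\ref{psi}), a polydisc of convergence with radii $R_1,R_2$, whose half meets the line $m_1+m_2=0$, has $R_1+R_2\le16e^{-\nu}/\nu$. Covering the square then takes at least $c\nu e^\nu$ half polydiscs, so Theorem \ref{thCover} does not extend to several parameters.

\section{CONCLUSIONS}
\label{secConclusions}

We have shown that, for an analytic family of stable systems, the typical radius of convergence of balanced truncation is governed by the effective order and the logarithm of the tolerance. With a randomly chosen threshold, no gap between singular values is needed. The bound (\ref{error}) combines the error of discarding states with that of truncating the series, which is the estimate asked for in \cite{BR}. Stability is restored by a shift that decreases geometrically with the degree.

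The estimates are proportional to the width $a$ of the complex region of stability, which may be small for lightly damped plants. We have not optimized the absolute constants, and we do not claim that the dependence on $d$ is sharp. The lower bounds use a system with several inputs and outputs. The error bound is for constant parameter values, although the common Lyapunov function in Theorem \ref{thError} keeps each reduced model stable when the parameters vary in time within its domain.

Theorem \ref{thCover} establishes that a short list of expansion points exists. Finding such a list efficiently from state space data, with a numerical certificate for each radius, remains to be done.

\end{document}
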